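\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{The Exact Ergodicity Condition for Stability of Biased Stochastic Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-time analyses of biased stochastic approximation (SA) combine a Lyapunov function for the mean ODE with an ``ergodic-like'' assumption on the noise. This paper determines how weak that assumption can be when the noise is a stationary ergodic Markov chain on a general state space. All globally Lipschitz recursions whose ODE has a Lyapunov function of quadratic type are stable for small stepsizes \emph{if and only if the chain has no bottleneck}, meaning that sets of probability bounded away from $0$ and $1$ cannot be almost invariant. Without a bottleneck, the unmodified iterates obey a finite-time bound in probability, are tight under small constant stepsizes, and converge almost surely under harmonic stepsizes. No mixing rate, irreducibility, spectral gap, or ODE at infinity is needed. Every chain with a bottleneck drives a planar recursion that has a stable linear ODE, yet diverges almost surely from every nonzero point for every small constant stepsize. For infinite-dimensional parameters, the exact condition is strictly stronger: the averaged transition kernels must converge in total variation. The main tool is an information-theoretic maximal inequality that controls exponentially many test functions of a Markov chain through covariances alone.
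\end{abstract}

\section{Introduction}

Stochastic approximation (SA) underlies temporal-difference (TD) learning, Q-learning, and many other recursive algorithms. It is usually analyzed by averaging out the noise and studying the resulting ordinary differential equation (ODE) \cite{ky}. Along a Markov trajectory each update is a biased estimate of the averaged one, so this step needs an assumption on the noise.

Wang, Li, and Giannakis \cite{wlg} proposed an ``ergodic-like'' assumption for the purpose. For each parameter $\theta$, the average of $T$ consecutive updates, conditioned on the initial noise state, should approach the mean update as $T\to\infty$. The assumption is worded one $\theta$ at a time, but their multistep Lyapunov argument uses a single rate for all parameters and all noise states. For a fixed $\theta$, convergence in mean already follows from the ergodic theorem. This suggests a question: \emph{how much uniformity in the ergodic-like assumption is needed for a stable ODE to give a stable algorithm?}

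The difficulty is that the norm of an unprojected iterate ranges over infinitely many scales, and a Lipschitz update can read a different function of the noise at each scale. The ergodic theorem handles each of these functions, but not all of them together. Moreover, the noise itself determines which function is being read.

We answer the question for stationary ergodic Markov chains, which fall into three nonempty classes. i) If the averaged kernels converge in total variation, every recursion of the type considered in \cite{wlg} is stable, even in infinite dimensions. ii) If they do not, but the chain has no bottleneck, every finite-dimensional recursion is stable and some infinite-dimensional one diverges. iii) If the chain has a bottleneck, some two-dimensional recursion diverges. The last class contains an eligibility trace that forgets its initial value geometrically fast.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:rl} classifies some noise processes from reinforcement learning. Earlier work is discussed in Section~\ref{sec:past}, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

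\textbf{Notation.} Sets and functions are Borel, logarithms are natural, and $t^+=\max(t,0)$. We write $[j,k)=\{j,\dots,k-1\}$ and $\mu g=\int g\,d\mu$, and call $g$ centered if $\mu g=0$. Conditional mutual information is denoted by $I(\cdot\,;\cdot\,|\,\cdot)$. The positive constants $c,C$ may change between lines, and depend only on $L,c_1,\dots,c_4$ below.

\section{Background and problem set-up}\label{sec:setup}

Throughout, $\{X_k\}_{k\in\mathbb Z}$ is a stationary ergodic Markov chain on a Polish space $\mathcal X$, with kernel $P$ and marginal law $\mu$. Starting from a deterministic $\Theta_0\in\R^d$, let
\begin{equation}\label{eq:sa}
\Theta_{k+1}=\Theta_k+\epsilon_k f(\Theta_k,X_k),\qquad k\ge0.
\end{equation}
The stepsizes are either \emph{constant}, $\epsilon_k=\epsilon$, or \emph{harmonic}, $\epsilon_k=\epsilon/(k+1)$, with $\epsilon>0$. The associated ODE is $\dot\theta=\bar f(\theta):=\int f(\theta,x)\mu(dx)$. The first two assumptions are those of \cite{wlg}, except that one derivative of $W$ suffices and $f$ need only be measurable in $x$.

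\begin{assumption}\label{as:f}
For all $\theta,\theta',x$, we have $\|f(\theta,x)-f(\theta',x)\|\le L\|\theta-\theta'\|$ and $\|f(\theta,x)\|\le L(\|\theta\|+1)$.
\end{assumption}

\begin{assumption}\label{as:w}
There are a differentiable function $W$ and constants $c_1,\dots,c_4>0$ such that $\nabla W$ is $c_4$-Lipschitz and, for all $\theta$,
\[
c_1\|\theta\|^2\le W(\theta)\le c_2\|\theta\|^2,\qquad \nabla W(\theta)^\top\bar f(\theta)\le-c_3L\|\theta\|^2.
\]
\end{assumption}

Put $Q_T=T^{-1}\sum_{j=1}^TP^j$. Ergodicity says that $\E|Q_Tg(X_0)-\mu g|\to0$ for each bounded $g$. A supremum over $g$ can be placed either outside or inside the expectation, which gives
\begin{equation}\label{eq:coef}
\sigma(T):=\sup_{|g|\le1}\E\big|Q_Tg(X_0)-\mu g\big|\ \le\ \beta(T):=\E\sup_{|g|\le1}\big|Q_Tg(X_0)-\mu g\big|.
\end{equation}

\begin{assumption}\label{as:e}
$\sigma(T)\to0$ as $T\to\infty$.
\end{assumption}

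This assumption has a geometric meaning. For $B\subseteq\mathcal X$, let $\partial(B):=\PP(\one_B(X_0)\ne\one_B(X_1))$. We say that the chain has a \emph{bottleneck} if there is an $\omega>0$ such that
\begin{equation}\label{eq:bottle}
\inf\{\partial(B):\ 2\omega\le\mu(B)\le1-2\omega\}=0.
\end{equation}

\begin{lemma}\label{le:bottle}
Assumption~\ref{as:e} holds if and only if the chain has no bottleneck.
\end{lemma}

The proof is a standard level-set argument, included in Appendix~\ref{pf:bottle}.

\begin{remark}
Both formulations are classical. Assumption~\ref{as:e} is the Ces\`aro form of $\alpha$-mixing studied by Rosenblatt \cite{ros}. For group actions, the absence of almost invariant sets is called strong ergodicity \cite{cw,sch}. The condition $\beta(T)\to0$ is the Ces\`aro form of $\beta$-mixing, and holds for every positive Harris chain.
\end{remark}

\begin{remark}\label{rmk:tight}
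By stability we mean \emph{tightness}: $\sup_k\PP(\|\Theta_k\|>R)\to0$ as $R\to\infty$. Moment bounds are impossible at this level of generality, for a known reason \cite{bcdkm,dur}. Take $f(\theta,x)=(2\one_B(x)-1)\theta$ with $\mu(B)<1/2$, and a countable chain that stays in $B$ for $k$ steps with polynomially small probability. Then $\E\Theta_k^2\to\infty$ for every constant stepsize and every $\Theta_0\ne0$.
\end{remark}

\section{Non-asymptotic bounds and their converses}\label{sec:main}

The coefficient $\sigma$ only controls test functions chosen in advance, whereas $f(\Theta_k,\cdot)$ is chosen by the noise. Our first result bridges this gap. It is proved in Appendix~\ref{pf:max}.

\begin{proposition}\label{prop:max}
Let $\{Z_i\}$ be a stationary Markov chain with kernel $Q$ and marginal $\mu$, and let $\kappa=\sup_{|g|\le1}\int|Qg-\mu g|\,d\mu$. Let $\mathcal G$ be a finite set of sequences $(g_1,\dots,g_m)$ of centered functions with values in $[-1,1]$. Then
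\begin{equation}\label{eq:max}
\E\max_{\mathcal G}\frac1m\sum_{i=1}^mg_i(Z_i)\le4\sqrt{\frac{\log|\mathcal G|}{m}}+\pi\kappa.
\end{equation}
\end{proposition}

The first term has the same order as for independent samples. Yet the chain need not satisfy any exponential inequality, and the law of $(Z_i,Z_{i+1})$ may be singular to $\mu\otimes\mu$. Thus neither a union bound nor a coupling with independent samples is available. The proof considers the posterior law of the maximizing sequence. By the Markov property, consecutive samples give nearly the same posterior. Two nearly uncorrelated samples can agree on a posterior only if it is close to the prior.

We next turn \eqref{eq:max} into a maximal ergodic theorem for slowly changing test functions. Consider a countable directed graph with out-degrees at most $\Delta$, in which between $1$ and $\Delta$ vertices are designated as roots. Attach a centered function $g_v:\mathcal X\to[-1,1]$ to each vertex $v$, and fix a real $\ell\ge1$.

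An \emph{$\ell$-slow path} on $[j,k)$ is a sequence $v_j,\dots,v_{k-1}$ that starts at a root, at each step stays put or follows an edge, and has at most $(k-j)/\ell$ constant pieces. The interval $[j,k)$ is \emph{$t$-biased} if some $\ell$-slow path on it satisfies $\sum_{i=j}^{k-1}g_{v_i}(X_i)\ge t(k-j)$.

\begin{proposition}\label{prop:slow}
For every $k\in\mathbb Z$, $t>0$, and integer $T\ge1$,
\begin{equation}\label{eq:slow}
\PP\big([j,k)\text{ is $t$-biased for some }j<k\big)\le\frac1t\bigg(\pi\sigma(T)+6\sqrt{\frac{T\log(13\Delta\ell)}{\ell}}\bigg).
\end{equation}
The same bound holds when $j$ is fixed and $k>j$ is free.
\end{proposition}

The proof is in Appendix~\ref{pf:slow}. When $\R^d$ is discretized with a mesh that grows in proportion to $\|\theta\|$, the iterates trace a slow path. This yields the following theorem, proved in Appendix~\ref{pf:pos}.

\begin{theorem}\label{th:pos}
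Under Assumptions~\ref{as:f} and \ref{as:w}, for every $r\in(0,1]$, constant stepsize $\epsilon\le cr^2$, initial point $\Theta_0$, and integers $k\ge0$ and $T\ge1$,
\begin{equation}\label{eq:finite}
\PP\Big(\|\Theta_k\|>C\big(e^{-c\epsilon k}\|\Theta_0\|+r\big)\Big)\le\frac{C\sigma(T)}{r}+\frac{C\sqrt{dT\epsilon\log(1/\epsilon)}}{r^2}.
\end{equation}
If Assumption~\ref{as:e} also holds, then:
\begin{enumerate}
\item[i)] there is an $\epsilon_0>0$ such that $\{\Theta_k\}$ is tight for every constant stepsize $\epsilon\le\epsilon_0$ and every $\Theta_0$;
\item[ii)] with harmonic stepsizes, $\Theta_k\to0$ almost surely for every $\epsilon>0$ and every $\Theta_0$.
\end{enumerate}
\end{theorem}

Bound \eqref{eq:finite} applies from the first iteration. Under Assumption~\ref{as:e}, it shows that the long-run error tends to zero in probability with $\epsilon$, however slowly $\sigma$ decays. We do not claim that its exponents are optimal. Conclusions i) and ii) carry over to any law of $X_0$ that is absolutely continuous with respect to $\mu$.

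The converse applies to \emph{every} chain that violates Assumption~\ref{as:e}. It is proved in Appendix~\ref{pf:neg}.

\begin{theorem}\label{th:neg}
Suppose that the chain has a bottleneck. Then there are $\lambda>0$ and $f:\R^2\times\mathcal X\to\R^2$ satisfying Assumptions~\ref{as:f} and \ref{as:w}, with $\bar f$ linear and $W(\theta)=\|\theta\|^2$, such that for every $\epsilon\le\lambda$:
\begin{enumerate}
\item[i)] with constant stepsizes, $\|\Theta_k\|\to\infty$ exponentially fast, almost surely, for every $\Theta_0\ne0$;
\item[ii)] with constant or harmonic stepsizes, $\PP(\|\Theta_k\|\to\infty)\to1$ as $\|\Theta_0\|\to\infty$.
\end{enumerate}
If only ii) is required, $f$ can be taken jointly continuous, and Lipschitz in $x$ for each $\theta$.
\end{theorem}

Lemma~\ref{le:bottle} and Theorems~\ref{th:pos} and \ref{th:neg} together answer our question.

\begin{theorem}\label{th:iff}
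For a stationary ergodic Markov chain, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sigma(T)\to0$.
\item[(b)] The chain has no bottleneck.
\item[(c)] For every $d$, every $f$ satisfying Assumptions~\ref{as:f} and \ref{as:w}, and every $\Theta_0$, the iterates are tight for all sufficiently small constant stepsizes.
\item[(d)] For every such $d$, $f$, and $\Theta_0$, the iterates converge to $0$ almost surely under all harmonic stepsizes.
\end{enumerate}
It is enough to require (c) or (d) for $d=2$.
\end{theorem}

The dimension appears in \eqref{eq:finite}. The last result, proved in Appendix~\ref{pf:hilbert}, shows that it cannot be removed. Here Assumptions~\ref{as:f} and \ref{as:w} are read in a separable infinite-dimensional Hilbert space $\mathcal H$.

\begin{theorem}\label{th:hilbert}
Statement (c) holds with $\mathcal H$ in place of $\R^d$ if and only if $\beta(T)\to0$. If $\beta(T)\not\to0$, there are an $f$ affine in $\theta$ and satisfying both assumptions, and a point $\Theta_0$, such that $\|\Theta_k\|\to\infty$ almost surely for every constant stepsize $\epsilon\le1$.
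\end{theorem}

\section{Applications to approximate reinforcement learning}\label{sec:rl}

\subsection{Background and set-up}

Let a fixed policy generate states $S_k$ and actions $U_k$ in Polish spaces, with $\{S_k\}$ stationary and ergodic. TD(0) and Q-learning, with linear or nonlinear approximators, have the form \eqref{eq:sa} with $X_k=(S_k,U_k,S_{k+1})$. Assumptions~\ref{as:f} and \ref{as:w} involve only the update and the law of one transition. They are discussed for linear approximators in \cite[Section 4]{wlg}, and we take them as given.

\subsection{TD- and Q-learning on general state spaces}

\noindent\emph{\textbf{Verifying Assumption~\ref{as:e}.}} Let $P_S$ and $\sigma_S$ refer to the state chain. For $|g|\le1$, put $\tilde g(s)=\E[g(X_0)|S_0=s]$. Then $P^jg(s,u,s')=P_S^{j-1}\tilde g(s')$ for $j\ge1$, so
\[
\sigma(T)\le\sigma_S(T)+2/T.
\]
All of Theorem~\ref{th:pos} therefore applies whenever the state chain has no bottleneck.

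For example, let the state consist of infinitely many independent bits, each flipping with probability $1/4$ per step. The kernel contracts centered functions in $L^2$ by the factor $1/2$, so $\sigma_S(T)\le1/T$. After $j$ steps, the state agrees with its initial value in a fraction $(1+2^{-j})/2$ of the bits. Hence every $j$-step transition law is singular to the stationary law. This chain belongs to the middle class of the introduction.

Now add an independent component that is a countable, aperiodic, positive recurrent chain with polynomial return-time tails. That component converges in total variation, so we still have $\sigma_S(T)\to0$. The combined chain is not Harris recurrent and has no spectral gap, but Theorem~\ref{th:pos} covers it.

\subsection{Eligibility traces}

Let two states be visited independently with equal probabilities, with scalar features $\phi=0$ and $\phi=1/2$. The trace with decay factor $1/2$ is
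\[
X_{k+1}=X_k/2+\phi(S_{k+1}),
\]
and $\mu$ is uniform on $[0,1]$. This is the classical autoregression that is not strongly mixing \cite{and}. For Lipschitz $g$ and every $x$, it satisfies $|P^kg(x)-\mu g|\le2^{-k}\operatorname{Lip}(g)$.

\medskip
\noindent\emph{\textbf{Finding a bottleneck.}} For odd $n$, let $B_n$ be the set where most of the first $n$ binary digits equal $1$. Then $\mu(B_n)=1/2$. One step inserts a new first digit and shifts the others, so $\partial(B_n)=O(n^{-1/2})$.

Take the continuous $f$ of Theorem~\ref{th:neg}. For each $\theta$, it satisfies \cite[Assumption 3]{wlg} with rate $\sigma(T;T_0)=C_\theta2^{-T_0}/T$, uniformly in the initial noise state. Nevertheless, for every small constant stepsize, $\E\|\Theta_k\|^2\to\infty$ when $\|\Theta_0\|$ is large. The uniformity in $\theta$ used in the proof of \cite[Theorem 2]{wlg} therefore cannot be dropped. Stability proofs for algorithms with traces must use more about the update than Assumptions~\ref{as:f} and \ref{as:w}, such as its linearity in the trace.

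\section{Comparison to past work}\label{sec:past}

Finite-time bounds for Markovian SA usually assume uniform geometric mixing \cite{sy,chen}, a well-behaved Poisson equation \cite{kar}, or a drift condition on an irreducible chain \cite{dur,bcdkm}; see \cite{cm} for a recent account. Heavy-tailed and long-range dependent noise is treated in \cite{cha}. These works give moment bounds and better rates than \eqref{eq:finite}, under quantitative sufficient conditions on the noise. We know of no earlier condition on the chain that is both necessary and sufficient for stability.

The closest stability results follow Borkar and Meyn \cite{bm}. Borkar et al.\ \cite{bcdkm} extend that theorem to Markov noise under a drift condition. Liu, Chen, and Zhang \cite{lcz} need only laws of large numbers, and so can handle eligibility traces. These results assume an ODE at infinity, and in \cite{lcz} the rescaled update $f(t\theta,x)/t$ must itself converge as $t\to\infty$. The update then reads essentially the same functions of the noise at all large scales. Theorem~\ref{th:iff} identifies exactly the chains for which a Lyapunov function can replace such a hypothesis.

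Several ingredients are borrowed. Bounding selection bias by mutual information is due to Russo and Zou \cite{rz}. Lemma~\ref{le:dec} below is a robust form of the ``double Markovity'' principle \cite{ck}. Its proof uses the random hyperplane identity \cite{gw}, in the spirit of the Hilbert-space covariance inequality of Dehling and Philipp \cite{dp}. The covering step in Proposition~\ref{prop:slow} follows Katznelson and Weiss \cite{kw}. The sufficiency half of Theorem~\ref{th:hilbert} adapts the look-ahead idea of \cite{wlg}. Inequalities like \eqref{eq:max} are standard with a $\beta$-mixing coefficient \cite{yu}; we have not seen one with only the covariance coefficient $\kappa$.

\section{Conclusions}\label{sec:conc}

For stationary ergodic Markov noise, the Lyapunov condition of \cite{wlg} guarantees stability of every finite-dimensional Lipschitz recursion exactly when the chain has no bottleneck. In infinite dimensions, the exact condition is convergence of the averaged kernels in total variation. The two conditions differ only in the position of the supremum in \eqref{eq:coef}. Our proofs use the Markov property in both directions. The characterization for general stationary noise, and for kernels that depend on the iterate, is left open.

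\begin{thebibliography}{99}
\bibitem{ky} H. J. Kushner and G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, Springer, 2003.
\bibitem{wlg} G. Wang, B. Li, and G. B. Giannakis, ``A multistep Lyapunov approach for finite-time analysis of biased stochastic approximation,'' arXiv:1909.04299, 2019.
\bibitem{ros} M. Rosenblatt, ``Uniform ergodicity and strong mixing,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 24, 1972.
\bibitem{cw} A. Connes and B. Weiss, ``Property T and asymptotically invariant sequences,'' \emph{Israel J. Math.}, vol. 37, 1980.
\bibitem{sch} K. Schmidt, ``Asymptotically invariant sequences and an action of $SL(2,\mathbb Z)$ on the 2-sphere,'' \emph{Israel J. Math.}, vol. 37, 1980.
\bibitem{bcdkm} V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, and S. Meyn, ``The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning,'' \emph{Ann. Appl. Probab.}, vol. 35, 2025.
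\bibitem{dur} A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai, ``On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning,'' \emph{COLT}, 2021.
\bibitem{and} D. W. K. Andrews, ``Non-strong mixing autoregressive processes,'' \emph{J. Appl. Probab.}, vol. 21, 1984.
\bibitem{sy} R. Srikant and L. Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' \emph{COLT}, 2019.
\bibitem{chen} Z. Chen, S. Zhang, T. T. Doan, J.-P. Clarke, and S. T. Maguluri, ``Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning,'' \emph{Automatica}, vol. 146, 2022.
\bibitem{kar} B. Karimi, B. Miasojedow, E. Moulines, and H.-T. Wai, ``Non-asymptotic analysis of biased stochastic approximation scheme,'' \emph{COLT}, 2019.
\bibitem{cm} Z. Chen and S. T. Maguluri, ``Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework,'' arXiv:2605.31309, 2026.
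\bibitem{cha} S. Chandak, A. Yadav, A. Ozgur, and N. Bambos, ``Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis,'' arXiv:2603.19648, 2026.
\bibitem{bm} V. S. Borkar and S. P. Meyn, ``The O.D.E. method for convergence of stochastic approximation and reinforcement learning,'' \emph{SIAM J. Control Optim.}, vol. 38, 2000.
\bibitem{lcz} S. Liu, S. Chen, and S. Zhang, ``The ODE method for stochastic approximation and reinforcement learning with Markovian noise,'' \emph{J. Mach. Learn. Res.}, vol. 26, 2025.
\bibitem{rz} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' \emph{AISTATS}, 2016.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge, 2011.
\bibitem{gw} M. X. Goemans and D. P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol. 42, 1995.
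\bibitem{dp} H. Dehling and W. Philipp, ``Almost sure invariance principles for weakly dependent vector-valued random variables,'' \emph{Ann. Probab.}, vol. 10, 1982.
\bibitem{kw} Y. Katznelson and B. Weiss, ``A simple proof of some ergodic theorems,'' \emph{Israel J. Math.}, vol. 42, 1982.
\bibitem{yu} B. Yu, ``Rates of convergence for empirical processes of stationary mixing sequences,'' \emph{Ann. Probab.}, vol. 22, 1994.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{le:bottle}}\label{pf:bottle}

Since $\int|P^j\one_B-\one_B|\,d\mu\le j\,\partial(B)$, we have $\sigma(T)\ge2\mu(B)(1-\mu(B))-T\partial(B)$. Thus \eqref{eq:bottle} gives $\sigma(T)\ge2\omega$ for every $T$.

Conversely, suppose that $\sigma(T)>16\omega>0$ for infinitely many $T$. For such a $T$, choose $|g|\le1$ so that $u=Q_Tg-\mu g$ has $\mu|u|\ge16\omega$. Then $|u|\le2$ and $\mu u^+=\mu u^-\ge8\omega$. Hence $\mu(u>4\omega)\ge2\omega$ and $\mu(u<0)\ge4\omega$. Every set $B_t=\{u>t\}$ with $0\le t\le4\omega$ therefore has measure in $[2\omega,1-2\omega]$.

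Since $|Q_Tg-PQ_Tg|\le2/T$, stationarity gives
\[
\E\big(u(X_1)-u(X_0)\big)^2=2\int Q_Tg\,(Q_Tg-PQ_Tg)\,d\mu\le4/T.
\]
It follows that $\int_0^{4\omega}\partial(B_t)\,dt\le\E|u(X_1)-u(X_0)|\le2/\sqrt T$. Letting $T\to\infty$ proves \eqref{eq:bottle}.\qed

\section{Proof of Proposition~\ref{prop:max}}\label{pf:max}

We first prove a decoupling inequality. Total variation distance is normalized to lie in $[0,1]$.

\begin{lemma}\label{le:dec}
Let $Y$ take finitely many values, with law $p$ and conditional law $p_Z$ given $Z$. Suppose that $|\operatorname{Cov}(h(Z),g(Z'))|\le\kappa$ whenever $|h|,|g|\le1$. Then
\[
\E\,d_{TV}(p_Z,p)\le\sqrt{I(Y;Z'|Z)}+\sqrt{I(Y;Z|Z')}+\frac\pi2\kappa.
\]
\end{lemma}

\begin{proof}
For probability vectors $q,q'$, let $\angle(q,q')\in[0,\pi/2]$ be the angle between the unit vectors $\sqrt q$ and $\sqrt{q'}$. This is a metric, and
\begin{equation}\label{eq:angle}
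d_{TV}(q,q')\le\sin\angle(q,q')\le\angle(q,q'),\qquad
\angle(q,q')^2\le-2\log\cos\angle(q,q')\le\mathrm{KL}(q\|q').
\end{equation}
The first inequality follows from Cauchy--Schwarz, and the last from Jensen's inequality.

Let $p'_{Z'}$ and $p''_{Z,Z'}$ be the conditional laws of $Y$ given $Z'$ and given $(Z,Z')$. We have $\E\,\mathrm{KL}(p''_{Z,Z'}\|p_Z)=I(Y;Z'|Z)$, and likewise with $Z$ and $Z'$ exchanged. The triangle inequality through $p''_{Z,Z'}$ gives
\begin{equation}\label{eq:agree}
\E\,\angle(p_Z,p'_{Z'})\le\sqrt{I(Y;Z'|Z)}+\sqrt{I(Y;Z|Z')}.
\end{equation}

For a standard Gaussian vector $\xi$,
\[
\E_\xi\big[\operatorname{sgn}(\xi^\top\sqrt q)\operatorname{sgn}(\xi^\top\sqrt{q'})\big]=1-\tfrac2\pi\angle(q,q').
\]
For fixed $\xi$, apply the covariance hypothesis to $h(Z)=\operatorname{sgn}(\xi^\top\sqrt{p_Z})$ and $g(Z')=\operatorname{sgn}(\xi^\top\sqrt{p'_{Z'}})$. Then average over $\xi$. If $\tilde Z$ is a copy of $Z'$ independent of $Z$, the result is
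\begin{equation}\label{eq:indep}
\E\,\angle(p_Z,p'_{\tilde Z})\le\E\,\angle(p_Z,p'_{Z'})+\tfrac\pi2\kappa.
\end{equation}
Finally, $\E p'_{\tilde Z}=p$, so convexity gives $\E\,d_{TV}(p_Z,p)\le\E\,d_{TV}(p_Z,p'_{\tilde Z})$. Now combine \eqref{eq:angle}--\eqref{eq:indep}.
\end{proof}

Let $Y$ index a maximizing sequence $(g_1^Y,\dots,g_m^Y)$ in \eqref{eq:max}. Under the product of the laws of $Y$ and $Z_i$, the variable $g_i^Y(Z_i)$ has mean zero. Lemma~\ref{le:dec}, applied to $(Z_i,Z_{i+1})$, therefore gives
\begin{equation}\label{eq:one}
\E g_i^Y(Z_i)\le2\sqrt{I(Y;Z_{i+1}|Z_i)}+2\sqrt{I(Y;Z_i|Z_{i+1})}+\pi\kappa.
\end{equation}
By the Markov property and the chain rule,
\[
I(Y;Z_{i+1}|Z_i)\le I(Y,Z_1,\dots,Z_{i-1};Z_{i+1}|Z_i)=I(Y;Z_{i+1}|Z_1,\dots,Z_i).
\]
The sum of the right side over $i\le m$ is at most the entropy of $Y$, hence at most $\log|\mathcal G|$. The reversed sequence is also Markov, so $\sum_{i\le m}I(Y;Z_i|Z_{i+1})\le\log|\mathcal G|$ as well. Summing \eqref{eq:one} and applying Cauchy--Schwarz proves \eqref{eq:max}.\qed

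\section{Proof of Proposition~\ref{prop:slow}}\label{pf:slow}

Add a vertex $*$ with $g_*=0$. Add edges from every vertex, including $*$, to $*$ and to every root. Out-degrees are now at most $3\Delta$. Put $q=\lceil2n/\ell\rceil$, and let
\[
M_n=\max\sum_{i=1}^ng_{v_i}(X_i).
\]
The maximum is over sequences $v_0=*,v_1,\dots,v_n$ that change at most $q$ times, each time along an edge.

\medskip
\noindent\emph{Step I (covering).} Let $E_k^N$ be the event that $[j,k)$ is $t$-biased for some $j$ with $1\le k-j\le N$. Scan $k$ downward from $n+1$ while $k>N$. If $E_k^N$ occurs, record one such interval and continue at $j$. Otherwise continue at $k-1$.

The recorded intervals are disjoint subsets of $\{1,\dots,n\}$, and their total length is at least $\sum_{k=N+1}^{n+1}\one_{E_k^N}$. Concatenate their slow paths and fill the gaps with $*$. The number of changes is at most twice the total number of constant pieces of these paths, hence at most $q$. By stationarity,
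\begin{equation}\label{eq:cover}
t(n-N)\PP(E_0^N)\le\E M_n.
\end{equation}
Scanning upward gives the same inequality for intervals with a fixed left endpoint.

\medskip
\noindent\emph{Step II (subsampling).} Independently of the chain, let $1\le\tau_1<\tau_2<\cdots$ be a stationary renewal process with gaps uniform on $\{1,\dots,T\}$. Each positive integer is a renewal time with probability $1/\bar T$, where $\bar T=(T+1)/2$. The sequence $Z_i=X_{\tau_i}$ is a stationary Markov chain with kernel $Q_T$, so its coefficient $\kappa$ equals $\sigma(T)$.

Let $v$ attain $M_n$, chosen as a function of the chain alone, and set $v_i=v_n$ for $i>n$. Put $m=\lceil n/\bar T\rceil$. The number of renewals up to time $n$ differs from $m$ by $o(n)$ in $L^1$. Hence
\begin{equation}\label{eq:sub}
\frac{\E M_n}{\bar T}=\E\sum_{i:\tau_i\le n}g_{v_{\tau_i}}(Z_i)=\E\sum_{i=1}^mg_{v_{\tau_i}}(Z_i)+o(n).
\end{equation}
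The sequence $(v_{\tau_i})_{i\le m}$ is determined by a walk of $q$ steps from $*$ and a nondecreasing map from $\{1,\dots,m\}$ to $\{0,\dots,q\}$. It therefore lies in a deterministic set of size at most
\[
(3\Delta)^q\binom{m+q}{q}\le\big(3e\Delta(1+\ell/2)\big)^q\le(13\Delta\ell)^q.
\]
Applying Proposition~\ref{prop:max} to \eqref{eq:sub} gives
\[
\limsup_{n\to\infty}\frac{\E M_n}{n}\le\pi\sigma(T)+4\sqrt{\frac{2\bar T\log(13\Delta\ell)}{\ell}}.
\]
Use $\bar T\le T$, and let $n\to\infty$ and then $N\to\infty$ in \eqref{eq:cover}.\qed

\section{Proof of Theorem~\ref{th:pos}}\label{pf:pos}

\noindent\emph{Step I (a logarithmic Lyapunov function).} This step holds in any Hilbert space. Write $\langle\theta\rangle=r+\|\theta\|$, and let $\dist$ be the path metric with length element $\|d\theta\|/\langle\theta\rangle$. Define
\[
V(\theta)=\log\big(r^2+W(\theta)\big),\qquad
\zeta_\theta(x)=\nabla V(\theta)^\top\big(f(\theta,x)-\bar f(\theta)\big),\qquad
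\eta=\frac{c_3L}{5(1+c_2)}.
\]
Each $\zeta_\theta$ is centered. Since $\nabla W(0)=0$, we have $\|\nabla V(\theta)\|\le C/\langle\theta\rangle$, and the local Lipschitz constant of $\nabla V$ is at most $C/\langle\theta\rangle^2$. Also $\|f(\theta,x)\|\le L\langle\theta\rangle/r$. Hence there is a constant $C_0$, depending only on $L,c_1,\dots,c_4$, such that
\begin{equation}\label{eq:zeta}
|\zeta_\theta(x)|\le C_0/r,\qquad|\zeta_\theta(x)-\zeta_{\theta'}(x)|\le(C_0/r)\dist(\theta,\theta').
\end{equation}

Suppose that $\epsilon_k\le cr^2$ with $c$ small. One step then has Euclidean length at most $\langle\Theta_k\rangle/2$, so
\begin{equation}\label{eq:speed}
\dist(\Theta_k,\Theta_{k+1})\le2L\epsilon_k/r.
\end{equation}
The first-order Taylor remainder of $V$ over this step is at most $C\epsilon_k^2/r^2\le\eta\epsilon_k$. For $\|\theta\|\ge r$, Assumption~\ref{as:w} gives $\nabla V(\theta)^\top\bar f(\theta)\le-5\eta$. Therefore
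\begin{equation}\label{eq:drift}
V(\Theta_{k+1})\le V(\Theta_k)+\epsilon_k\big(\zeta_{\Theta_k}(X_k)-4\eta\big)\qquad\text{if }\|\Theta_k\|\ge r.
\end{equation}

\noindent\emph{Step II (the graph).} Let $\delta=r\min\{1/5,\eta/(2C_0)\}$. Take as vertices a maximal $\delta$-separated subset of $(\R^d,\dist)$, and join vertices at distance at most $4\delta$. The roots are all vertices within $\delta$ of $\{\|\theta\|\le2r\}$, together with one vertex within $\delta$ of $\Theta_0$.

The function $\log\langle\theta\rangle$ is $1$-Lipschitz for $\dist$. For $t\le1$, the $\dist$-ball of radius $t$ about $\theta$ lies between the Euclidean balls of radii $t\langle\theta\rangle/2$ and $2t\langle\theta\rangle$. Comparing volumes bounds the degrees by $C^d$ and the number of roots by $(C/r)^d$. We can thus take $\Delta=(C/r)^d$.

Starting from a vertex $v_j$ within $\delta$ of $\Theta_j$, track the iterates as follows. Keep $v_{i+1}=v_i$ unless $\dist(v_i,\Theta_{i+1})>2\delta$. In that case, choose $v_{i+1}$ within $\delta$ of $\Theta_{i+1}$. For small $c$, the right side of \eqref{eq:speed} is at most $\delta$, so each change follows an edge. The iterate travels at least $\delta$ before each change, so the number of changes on $[j,k)$ is at most
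\begin{equation}\label{eq:changes}
\frac{2L}{r\delta}\sum_{i=j}^{k-1}\epsilon_i.
\end{equation}
By \eqref{eq:zeta}, $|\zeta_{\Theta_i}-\zeta_{v_i}|\le\eta$. If $\|\Theta_i\|\ge r$ throughout $[j,k)$, then \eqref{eq:drift} gives
\begin{equation}\label{eq:exc}
V(\Theta_k)\le V(\Theta_j)+\sum_{i=j}^{k-1}\epsilon_i\big(\zeta_{v_i}(X_i)-3\eta\big).
\end{equation}

\noindent\emph{Step III (the finite-time bound).} For a constant stepsize, put $\ell=r\delta/(4L\epsilon)$, which is at least $1$ for small $c$. Apply Proposition~\ref{prop:slow} with $g_v=r\zeta_v/C_0$ and $t=r\eta/C_0$, and call the event in \eqref{eq:slow} $E_k$. Since $\ell$ is of order $r^2/\epsilon$ and $\log(13\Delta\ell)\le Cd\log(1/\epsilon)$, the probability of $E_k$ is at most the right side of \eqref{eq:finite}.

Let $j\in\{0,\dots,k\}$ be the least index such that $\|\Theta_i\|\ge r$ throughout $[j,k)$. Either $j=0$, or $\|\Theta_{j-1}\|<r$ and hence $\|\Theta_j\|\le2r$. In both cases, the tracking path can start at a root.

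If $k-j\ge2\ell$, this path is $\ell$-slow by \eqref{eq:changes}. Outside $E_k$, we then have $\sum_{i=j}^{k-1}\zeta_{v_i}(X_i)\le\eta(k-j)$. If $k-j<2\ell$, then $\epsilon\sum_{i=j}^{k-1}\zeta_{v_i}(X_i)\le2\ell\epsilon C_0/r\le C$. In either case, outside $E_k$,
\[
V(\Theta_k)\le V(\Theta_j)-2\eta\epsilon(k-j)+C.
\]
Exponentiating gives $\|\Theta_k\|\le C(e^{-\eta\epsilon k}\|\Theta_0\|+r)$, which proves \eqref{eq:finite}.

\medskip
\noindent\emph{Step IV (tightness).} Take $r=1$. Under Assumption~\ref{as:e}, choose $T$ and then $\epsilon_0$ so that $\PP(E_k)<1$ for $\epsilon\le\epsilon_0$. These choices do not depend on $\Theta_0$. Define the stationary sequence
\[
R_k=\sup\sum_{i=j}^{k-1}\big(\zeta_{v_i}(X_i)-2\eta\big),
\]
where the supremum is over all integers $j<k$ and all $\ell$-slow paths on $[j,k)$.

A slow path stays slow when its last vertex is repeated, so $R_k\le R_{k+1}+C_0+2\eta$. By stationarity, the event $\{R_k=\infty\}$ is therefore invariant up to a null set. It is contained in $E_k$, so by ergodicity it has probability zero. With $j$ as in Step III, \eqref{eq:exc} yields
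\[
V(\Theta_k)\le V(\Theta_0)+C+\epsilon R_k^+.
\]
The right side is finite and its law does not depend on $k$. This proves i).

\medskip
\noindent\emph{Step V (harmonic stepsizes).} Fix $r$, and choose $k_0\ge1$ with $\epsilon_{k_0}\le cr^2$. The point $\Theta_{k_0}$ lies in a deterministic bounded set. Take as roots the finitely many vertices within $\delta$ of that set, enlarging $\Delta$ if needed, and track the iterates from time $k_0$.

By \eqref{eq:changes}, the path changes $O(\log k)$ times before time $k$. For each $\ell$, it is thus $\ell$-slow on $[k_0,k)$ for all large $k$. Apply the second form of Proposition~\ref{prop:slow} to $\pm r\zeta_v/C_0$, with any $t>0$. Letting $\ell\to\infty$ and then $T\to\infty$ shows that
\[
H_k:=\sum_{i=k_0}^{k-1}\zeta_{v_i}(X_i)=o(k)\quad\text{almost surely}.
\]
Choose a random $k_1\ge k_0$ such that $|H_i|\le i\min(\eta,1/\epsilon)$ for $i\ge k_1$. For $k\ge j\ge k_1$, summation by parts gives
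\[
\sum_{i=j}^{k-1}\epsilon_i\zeta_{v_i}(X_i)=\epsilon\Big(\frac{H_k}{k}-\frac{H_j}{j}\Big)+\sum_{i=j}^{k-1}\epsilon_i\frac{H_i}{i}\le2+\eta\sum_{i=j}^{k-1}\epsilon_i.
\]
Use \eqref{eq:exc} with the least $j\ge k_1$ such that $\|\Theta_i\|\ge r$ throughout $[j,k)$. Since $\sum_i\epsilon_i=\infty$ and $V$ is bounded below, $j>k_1$ for all large $k$. Then $\|\Theta_j\|\le2r$ and $V(\Theta_k)\le V(\Theta_j)+2$. Hence $\limsup_k\|\Theta_k\|\le Cr$ almost surely. Letting $r\to0$ along a sequence proves ii).\qed

\section{Proof of Theorem~\ref{th:neg}}\label{pf:neg}

Fix $\omega$ as in \eqref{eq:bottle}. The update will read a different almost invariant set at each scale of $\|\theta\|$. It will push outward whether the noise stays inside that set or stays outside it.

\medskip
\noindent\emph{Step I (the test functions).} We claim that, for each $M$, there are sets $D$ of arbitrarily small measure such that
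\begin{equation}\label{eq:stay}
\PP(X_k\in D\text{ for all }|k|\le M)>0.
\end{equation}
Take sets $B'_n$ with measures in $[2\omega,1-2\omega]$ and $\partial(B'_n)\to0$. Any weak $L^2(\mu)$ limit point $u$ of $\one_{B'_n}-\mu(B'_n)$ is centered and satisfies $u(X_0)=u(X_1)$ almost surely. By ergodicity, $u=0$, so the whole sequence tends weakly to zero.

Suppose that $D$ satisfies \eqref{eq:stay}. For large $n$, both $D\cap B'_n$ and $D\setminus B'_n$ then have measure at most $(1-\omega)\mu(D)$. One of them still satisfies \eqref{eq:stay} once $2M\partial(B'_n)$ is below the probability in \eqref{eq:stay}. Iterating from $D=\mathcal X$ proves the claim.

For $n=0,1,\dots$, successively put $\rho_n=\omega2^{-n-1}e^{-n^2}\prod_{m<n}p_m$ and choose sets $B_n,D_n$ such that
\begin{gather*}
2\omega\le\mu(B_n)\le1-2\omega,\qquad\partial(B_n)\le\rho_n,\qquad\mu(D_n)\le\rho_n,\\
p_n:=\PP(X_k\in D_n\text{ for all }|k|\le n^2+1)>0.
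\end{gather*}
Let $A_n=B_n\cup\bigcup_{m\ge n}D_m$ and $g_n=\one_{A_n}-\mu(A_n)$. Since $\sum_{m\ge n}\rho_m\le2\rho_n\le\omega$, we have $\omega\le|g_n|\le1$ and $\partial(A_n)\le5\rho_n$.

Call step $k$ \emph{frozen at level $n$} if $g_n(X_{k+1})=g_n(X_k)$ and $|g_n(X_k)|\ge\omega$. Then
\begin{equation}\label{eq:frozen}
\PP(\text{step $k$ is not frozen at level }n)\le5\rho_n.
\end{equation}
Let $N_k$ be the least $N\ge0$ such that step $k$ is frozen at all levels $n\ge N$. It is finite almost surely.

\medskip
\noindent\emph{Step II (the update).} Identify $\R^2$ with $\mathbb C$. Let $G(y,x)$ interpolate linearly in $y\in\R$ between the values $G(n,x)=\ii^ng_{|n|}(x)$, $n\in\mathbb Z$. Then $|G|\le1$, and $G$ is $2$-Lipschitz in $y$. For a small $\lambda\le1/10$ and $\theta\ne0$, define real numbers $a,b$ and the update by
\begin{equation}\label{eq:field}
a+\ii b=G(\lambda\log|\theta|,x)\,e^{-\ii\arg\theta},\qquad
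f(\theta,x)=\big(-\lambda-2a+\ii(2+a)\big)\theta.
\end{equation}
Set $f(0,x)=0$. The factor multiplying $\theta$ has modulus at most $5$ and local Lipschitz constant $O(1/|\theta|)$. Thus Assumption~\ref{as:f} holds, and nonzero iterates stay nonzero when $\epsilon\le\lambda$. The $g_n$ are centered, so $\bar f(\theta)=(-\lambda+2\ii)\theta$. Hence Assumption~\ref{as:w} holds with $W=|\theta|^2$.

Let $a_k,b_k$ be the values of $a,b$ at $(\Theta_k,X_k)$, and put
\[
y_k=\lambda\log|\Theta_k|,\qquad\psi_k=\lambda\big(\log|\Theta_k|-b_k+a_kb_k/4\big).
\]
Then $|\psi_k-y_k|\le1$ and $|y_{k+1}-y_k|\le1$. We claim that, if $\lambda$ is small enough in terms of $\omega$, then
\begin{equation}\label{eq:rise}
N_k\le\big(\max\{|\psi_k|,|\psi_{k+1}|\}-3\big)^+\quad\Longrightarrow\quad\psi_{k+1}\ge\psi_k+\lambda^2\epsilon_k.
\end{equation}

Under the premise, step $k$ is frozen at every level entering $G(y_k,\cdot)$ or $G(y_{k+1},\cdot)$. Consecutive interpolation values are orthogonal, so $a_k^2+b_k^2\ge\omega^2/2$. Also $G(y_{k+1},X_{k+1})=G(y_k,X_k)+O(\lambda\epsilon_k)$. Write $a=a_k$ and $b=b_k$. Since $\epsilon_k\le\lambda$, expanding one step of \eqref{eq:field} gives
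\begin{align*}
\log|\Theta_{k+1}|-\log|\Theta_k|&=-2a\epsilon_k+O(\lambda\epsilon_k),&
a_{k+1}-a_k&=(2+a)b\epsilon_k+O(\lambda\epsilon_k),\\
\arg(\Theta_{k+1}/\Theta_k)&=(2+a)\epsilon_k+O(\lambda\epsilon_k),&
b_{k+1}-b_k&=-(2+a)a\epsilon_k+O(\lambda\epsilon_k),
\end{align*}
with absolute implied constants. Using $|a|\le1$, we obtain
\[
\frac{\psi_{k+1}-\psi_k}{\lambda\epsilon_k}=\frac{a^2+b^2}{2}+\frac a4(b^2-a^2)+O(\lambda)\ge\frac{\omega^2}{8}-O(\lambda).
\]
This exceeds $\lambda$ when $\lambda$ is small, which proves \eqref{eq:rise}.

\medskip
\noindent\emph{Step III (proof of i).} Put $\nu=\lambda^2\epsilon\le1$, and define
\[
\Omega_t=\{N_{t+k}\le(\nu|k|-4)^+\text{ for all }k\in\mathbb Z\}.
\]
The event $\Omega_0$ occurs if, for every $n\ge0$, all steps $|k|\le(n+5)/\nu$ are frozen at level $n$. Take $N$ so large that $(n+5)/\nu\le n^2$ for $n\ge N$. On the event defining $p_N$, this requirement holds for all $n\le N$, because $D_N\subseteq A_n$. By \eqref{eq:frozen}, it fails for some $n>N$ with probability at most
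\[
\sum_{n>N}5(2n^2+1)\rho_n\le p_N\sum_{n>N}5(2n^2+1)e^{-n^2}.
\]
For large $N$ this is less than $p_N$, so $\PP(\Omega_0)>0$. By ergodicity, $\Omega_t$ almost surely occurs for infinitely many $t\ge0$.

Take such a $t$ with $\nu t>|\psi_0|$. If $\psi_t<0$, backward induction in \eqref{eq:rise} gives $\psi_{t-k}\le-\nu k$ for $0\le k\le t$. Indeed, at each step
\[
N_{t-k-1}\le(\nu k-3)^+\le(|\psi_{t-k}|-3)^+.
\]
The case $k=t$ contradicts the choice of $t$. Hence $\psi_t\ge0$, and forward induction in \eqref{eq:rise} gives $\psi_{t+k}\ge\nu k$ for all $k\ge0$. This proves i).

\medskip
\noindent\emph{Step IV (proof of ii).} By \eqref{eq:frozen} and the Borel--Cantelli lemma, $N_k=O(\sqrt{\log k})$ almost surely. Thus
\[
\Xi:=\sup_{k\ge0}\big(N_k+3-\nu\log(k+1)\big)<\infty\quad\text{almost surely}.
\]
For both schedules, $\sum_{i<k}\epsilon_i\ge\epsilon\log(k+1)$. On the event $\{\Xi\le y_0-1\}$, induction in \eqref{eq:rise} gives $\psi_k\ge\psi_0+\lambda^2\sum_{i<k}\epsilon_i\to\infty$. The probability of this event tends to $1$ as $|\Theta_0|\to\infty$.

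For the continuous version, choose Lipschitz functions $u_n:\mathcal X\to[0,1]$ that equal $\one_{B_n}$ outside a set of measure $\rho_n$. They exist because $B_n$ and its complement can be approximated from inside by compact sets. Take $g_n=u_n-\mu u_n$. Then $\mu u_n\in[\omega,1-\omega]$ and \eqref{eq:frozen} still holds, so Steps II and IV apply unchanged.\qed

\section{Proof of Theorem~\ref{th:hilbert}}\label{pf:hilbert}

Write $\beta_T(x)=\sup_{|g|\le1}|Q_Tg(x)-\mu g|$, so that $\beta(T)=\mu\beta_T$.

\medskip
\noindent\emph{Step I (sufficiency).} Use Step I of Appendix~\ref{pf:pos} with $r=1$. Choose $T$ with $C_0\beta(T)<\eta$, and take $\epsilon\le c$ with $2C_0L\epsilon T\le\eta$. Define the look-ahead averages
\[
\Gamma_i=\frac1T\sum_{t=1}^T\zeta_{\Theta_i}(X_{i+t}).
\]
By \eqref{eq:zeta} and \eqref{eq:speed}, $\sum_{i=j}^{k-1}\zeta_{\Theta_i}(X_i)\le2TC_0+\sum_{i=j}^{k-1}(\Gamma_i+\eta)$.

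Let $\mathcal F_i$ be generated by $\{X_j\}_{j\le i}$, and put $\xi_i=\Gamma_i-\E[\Gamma_i|\mathcal F_i]$. The Markov property gives $\E[\Gamma_i|\mathcal F_i]\le C_0\beta_T(X_i)$. Summing \eqref{eq:drift} over the current excursion outside the unit ball, we get
\begin{equation}\label{eq:hil}
V(\Theta_k)\le V(\Theta_0)+C+\epsilon\sup_{j\le k}\sum_{i=j}^{k-1}\big(C_0\beta_T(X_i)-\eta\big)+\epsilon\max_{0\le j\le k}\sum_{i=j}^{k-1}(\xi_i-\eta).
\end{equation}
The supremum is stationary in $k$, and is finite by Birkhoff's theorem. Along each residue class modulo $T$, the $\xi_i$ are martingale differences bounded by $2C_0$. For $n\le k$, Azuma's inequality gives
\[
\PP\Big(\sum_{i=k-n}^{k-1}\xi_i>\eta n\Big)\le T\exp\Big(-\frac{\eta^2n^2}{8C_0^2T(n+T)}\Big).
\]
This bound is summable in $n$ and independent of $k$. Hence the last maximum in \eqref{eq:hil} is tight, and so is $\{\|\Theta_k\|\}$.

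\medskip
\noindent\emph{Step II (a classical dichotomy).} We show that either $\beta(T)\to0$, or $P^n(x,\cdot)\perp\mu$ for all $n\ge1$ and $\mu$-almost all $x$. Let $P^n_\perp(x,\cdot)$ be the singular part of $P^n(x,\cdot)$, and let $h_n(x)$ be its mass. Since $P$ preserves absolute continuity with respect to $\mu$, we have $h_{n+j}\le P^n_\perp h_j$. Thus $h_n$ decreases to a function $h$ with $h\le P^n_\perp h\le P^nh$.

By invariance of $\mu$ and ergodicity, $h$ equals a constant $h_*$ almost everywhere. For almost every $x$, no $P^n(x,\cdot)$ charges the exceptional null set, so $h_*\le h_*h_n(x)$. Letting $n\to\infty$ gives $h_*\in\{0,1\}$.

If $h_*=1$, the kernels are singular as claimed. If $h_*=0$, apply the $L^1$ mean ergodic theorem to the density of the absolutely continuous part of $P^n(x,\cdot)$. It gives $\limsup_T\beta_T(x)\le2h_n(x)$ for each $n$, so $\beta(T)\to0$.

\medskip
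\noindent\emph{Step III (necessity).} Suppose that $\beta(T)\not\to0$. By Step II, there is a $\mu\otimes\mu$-null set $F$ that almost surely contains $(X_0,X_j)$ for every $j\ge1$. For each $m\ge1$, approximate $F$ to within $2^{-m}/5$ in the measure $\mu\otimes\mu+\sum_{j=1}^m\mathrm{Law}(X_0,X_j)$ by a finite union of rectangles
\[
\bigcup_{v\in\mathcal V_m}C_v\times F_v,
\]
where $\{C_v\}_{v\in\mathcal V_m}$ partitions $\mathcal X$. The cells with $\mu(F_v)>1/4$ have total measure at most $4\cdot2^{-m}/5$. Replace their sets $F_v$ by $\emptyset$. With probability at least $1-2^{-m}$, the index $v\in\mathcal V_m$ with $X_0\in C_v$ then satisfies $X_1,\dots,X_m\in F_v$.

Identify $\mathcal H$ with the square-summable sequences on the disjoint union of the $\mathcal V_m$, and set
\[
f(\theta,x)_v=\big(2\one_{F_v}(x)-1\big)\theta_v+\frac1m\one_{C_v}(x),\qquad v\in\mathcal V_m.
\]
The linear part has norm $1$, and the additive part has squared norm $\sum_mm^{-2}$. The mean linear part is diagonal with entries in $[-1,-1/2]$. Hence $\bar f$ has a unique zero. After translating that zero to the origin, Assumptions~\ref{as:f} and \ref{as:w} hold with $W=\|\cdot\|^2$.

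In the untranslated coordinates, start at $\Theta_0=0$ with $\epsilon\le1$. All coordinates remain nonnegative. On the event above, coordinate $v$ equals $\epsilon/m$ at time $1$, and grows by a factor of at least $1+\epsilon$ in each of the next $m$ steps. By the Borel--Cantelli lemma, almost surely
\[
\|\Theta_{m+1}\|\ge\epsilon(1+\epsilon)^m/m\qquad\text{for all large }m.
\]
This proves the theorem. Keeping only the coordinates in $\mathcal V_m$ gives finite-dimensional examples with common constants $L,c_1,\dots,c_4$ and bounded initial errors, so $d$ cannot be removed from \eqref{eq:finite}.\qed

\end{document}
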